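# Zig-Zag Tours: The Approximability of TSP with Hyperplane Neighborhoods in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The traveling salesman problem with hyperplane neighborhoods asks for a shortest tour that meets $n$ given hyperplanes in $\mathbb R^d$. It has an approximation scheme for each fixed $d$, but its approximability with $d$ part of the input was unknown. We determine it up to a constant factor. We give a deterministic polynomial-time $O(\min\{\log n,d\})$-approximation, and we prove that ratio $c\log n$ is NP-hard for some constant $c>0$.

Both results involve moves resembling the *zig-zag* of sequential strategic screening, in which an agent passes two opposed linear tests by moving out and back. The algorithm covers any instance with logarithmically many zig-zags. The lower bound builds instances entirely from opposed pairs of tests, so that either one short zig-zag passes them all or every feasible curve is longer by a logarithmic factor.

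## 1 Introduction

In the traveling salesman problem with neighborhoods (Arkin and Hassin, 1994), each client is a region, and a tour serves the client by touching the region anywhere. Dumitrescu and Mitchell (2003) asked what approximation ratios are possible beyond the plane, and singled out lines and planes as neighborhoods.

For hyperplanes in $\mathbb R^d$, Dumitrescu and Tóth (2016) obtained ratio $(1+\epsilon)2^{d-1}/\sqrt d$, and Antoniadis, Fleszar, Hoeksma and Schewior (2020) obtained ratio $1+\epsilon$. Both algorithms run in polynomial time only when $d$ is small. When $d$ is part of the input, we know of no earlier polylogarithmic ratio and no earlier result excluding an approximation scheme.

This question has a counterpart in strategic classification. Chapter 5 of Stangl (2024), based on Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2023), studies an agent who pays Euclidean distance to change her features and faces linear tests one after another. That chapter shows that passing the tests in turn can be arbitrarily cheaper than passing their conjunction. Its example is the pair
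$$x_0/\Gamma+x_1\ge1,\qquad x_0/\Gamma-x_1\ge1. \tag{1}$$
From the origin, the conjunction is at distance $\Gamma$. An agent who moves to $x_1=1$ and then to $x_1=-1$ pays only $3$.

For a prescribed order of tests, the chapter finds the best response by convex programming. If the agent may choose the order, she is solving a traveling salesman problem with half-space neighborhoods. What matters then is that a zig-zag along a vector $z$ is indifferent to sign: it passes both $f\ge1$ and $f\le-1$, for a linear form $f$, exactly when $|f(z)|\ge1$. This helps an algorithm, because a random direction serves many tests at once. It also creates hardness, because $|f(z)|\ge1$ is a disjunction.

**Our Contributions.**

1. We give a deterministic polynomial-time $O(\min\{\log n,d\})$-approximation (Theorem 3.1).
2. We show that ratio $c\log n$ is NP-hard, under deterministic polynomial-time reductions (Theorem 4.1). The approximation threshold is therefore $\Theta(\log n)$ unless $\mathrm P=\mathrm{NP}$.
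3. We show that, under the Exponential Time Hypothesis (ETH), no ratio polylogarithmic in $d$ is achievable in polynomial time (Corollary 4.3).

These results hold for hyperplanes and half-spaces, for tours and paths, and with or without a prescribed starting point.

**Related Work.** Antoniadis, Kisfaludi-Bak, Laekhanukit and Vaz (2022) prove APX-hardness for flats of dimension between $1$ and $d-2$. They obtain larger constant factors when the codimension is at least logarithmic. Their reductions do not cover hyperplanes, whose hardness they list as open.

Antoniadis, Hoeksma, Kisfaludi-Bak and Schewior (2022) use a cross-polytope tour of length $O(d^{3/2})$ to meet every hyperplane that meets the unit ball. Applied to the smallest ball meeting all input hyperplanes, this gives an $O(d^{3/2})$-approximation. Our $O(d)$ bound is an affine version of their construction. Nazarov proved that the length $d^{3/2}$ is optimal for the ball (see the appendix of Ghomi and Wenk, 2022). Like his argument, ours must find a linear form that varies little along a short curve. Our form, however, must come from a small explicit family with constrained support.

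We use several known techniques:

- Semidefinite relaxation and random rounding for constraints $|w_i^\top x|\ge1$ appear in Luo, Sidiropoulos, Tseng and Zhang (2007), where the output is a single vector.
- The outline of our reduction follows the set cover reduction of Lund and Yannakakis (1994), with Label Cover parameters obtained as in Dinur and Steurer (2014).
- Soundness against several assignments at once is the theme of Guruswami, Håstad and Sudan (2002). Decoding labels from large Euclidean coordinates is used by Guruswami, Raghavendra, Saket and Wu (2016).
- Our gadget is analyzed with the partial coloring method of Beck (1981) and Spencer (1985), and an entropy bound of Birman and Solomjak (1967).

## 2 Our Model

An instance consists of $n\ge2$ *tests*
$$T_i=\{x\in\mathbb R^d: w_i^\top x\in I_i\},$$
where $w_i\ne0$, and $I_i$ is either $\{b_i\}$ (a hyperplane) or $[b_i,\infty)$ (a half-space). All data are rational. A rectifiable curve *passes* a test if it meets it, and is *feasible* if it passes every test, in any order.

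**Definition 2.1 (Tour Cost and Variants).** $\mathrm{OPT}$ is the infimum of the Euclidean lengths of feasible closed curves. In the *path* variant the curve need not be closed. In the *rooted* variants it must start at a given point $x^{(0)}$.

The rooted path variant for half-spaces is the best response of an agent who chooses the order of her tests.

**Definition 2.2 (Zig-Zag).** The *zig-zag* with center $c$ and direction $z$ is the closed curve $c\to c+z\to c-z\to c$. Its length is $4\|z\|_2$.

Let $\delta_i(c)=\operatorname{dist}(w_i^\top c,I_i)$. For a Lipschitz function $\phi:[0,1]\to\mathbb R$, write
$$\operatorname{osc}(\phi)=\max\phi-\min\phi,\qquad \|\phi\|=\Big(\int_0^1\phi'(t)^2\,dt\Big)^{1/2}.$$
We call $\|\phi\|^2$ the *energy* of $\phi$. Both $\operatorname{osc}$ and $\|\cdot\|$ are seminorms, the latter comes from a bilinear form, and $\operatorname{osc}(\phi)\le\|\phi\|$ by Cauchy–Schwarz.

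We parametrize curves on $[0,1]$ at constant speed. The energies of the coordinates of a curve then sum to its squared length. Logarithms are in base $2$ unless written $\ln$.

**Observation 2.3.**

(a) If $|w_i^\top z|\ge\delta_i(c)$, the zig-zag with center $c$ and direction $z$ passes $T_i$.

(b) If $f$ is a linear form and a curve $\gamma$ meets both $\{f\ge1\}$ and $\{f\le-1\}$, then $\operatorname{osc}(f\circ\gamma)\ge2$.

## 3 Approximately Optimal Zig-Zag Tours

**Theorem 3.1 (Upper Bound).** For each variant in Definition 2.1, a deterministic polynomial-time algorithm finds a feasible curve of length $O(\min\{\log n,d\})\cdot\mathrm{OPT}$. The curve is a concatenation of zig-zags with a common center.

As a warm-up, take the $2d$ hyperplanes $x_j=\pm1$. One zig-zag per axis costs $4d$ in total, while a single zig-zag along $(1,\dots,1)$ passes every test at cost $4\sqrt d$. The task is to find directions that many tests can share.

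### 3.1 A Convex Relaxation That Forgets the Order

Consider the following convex program over $c\in\mathbb R^d$ and symmetric matrices $X$. In the rooted variants we fix $c=x^{(0)}$.
$$\mathrm{SDP}=\inf\big\{\operatorname{tr}X:\ X\succeq0,\ \ \delta_i(c)^2\le w_i^\top Xw_i\ \ \forall i\in[n]\big\}. \tag{2}$$

**Claim 3.2.** $\mathrm{SDP}\le\mathrm{OPT}^2$.

*Proof.* Given a feasible curve $\gamma$, let $c=\gamma(0)$ and $X=\int_0^1\gamma'(t)\gamma'(t)^\top dt$. Then $\operatorname{tr}X$ is the squared length of $\gamma$. Since $\gamma$ meets $T_i$,
$$\delta_i(c)\le\operatorname{osc}(w_i^\top\gamma)\le\|w_i^\top\gamma\|=(w_i^\top Xw_i)^{1/2}.\qquad\square$$

The next lemma solves (2) up to a constant factor in rational arithmetic. Its proof is in Section 6.

**Lemma 3.3.** In deterministic polynomial time one can compute $c\in\mathbb Q^d$ and $A\in\mathbb Q^{d\times d}$ with $\|A\|_F\le8\,\mathrm{OPT}$ and $\delta_i(c)\le\|A^\top w_i\|_2$ for all $i$. In the rooted variants, $c=x^{(0)}$.

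### 3.2 Rounding to Zig-Zags

*Proof of Theorem 3.1.* Take $c$ and $A$ from Lemma 3.3. Tests with $\delta_i(c)=0$ are passed at $c$, so we discard them. We give one construction for each of the two bounds.

**Ratio $O(\log n)$.** Draw $\sigma\in\{\pm1\}^d$ from a $4$-wise independent uniform sample space of size $\mathrm{poly}(d)$ (Alon, Babai and Itai, 1986). Fix a test $i$ and put $Z=w_i^\top A\sigma$. Then
$$\mathbb EZ^2=\|A^\top w_i\|_2^2,\qquad \mathbb EZ^4\le3(\mathbb EZ^2)^2.$$
By the Paley–Zygmund inequality, $Z^2\ge\frac14\mathbb EZ^2$ with probability at least $(3/4)^2/3=3/16$. By Markov's inequality, $\|A\sigma\|_2>4\|A\|_F$ with probability at most $1/16$. So with probability at least $1/8$, the vector $z=2A\sigma$ satisfies
$$\|z\|_2\le8\|A\|_F\qquad\text{and}\qquad|w_i^\top z|\ge\delta_i(c).$$

By averaging, for any set of tests, some point of the sample space gives a zig-zag of length at most $32\|A\|_F$ that passes at least an eighth of them. We find it by enumeration, remove the passed tests, and repeat. No test remains after $\lfloor8\ln n\rfloor+1$ rounds. The total length is at most $256(1+8\ln n)\,\mathrm{OPT}$.

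**Ratio $O(d)$.** Use the directions $z_j=\lceil\sqrt d\,\rceil Ae_j$ for $j\in[d]$. For every $i$,
$$\max_j|w_i^\top z_j|\ge\|A^\top w_i\|_2\ge\delta_i(c),$$
so every test is passed. The total length is at most $8\sqrt d\sum_j\|Ae_j\|_2\le8d\|A\|_F\le64d\,\mathrm{OPT}$. $\square$

## 4 A Matching Lower Bound

**Theorem 4.1 (Lower Bound).** There is a constant $c>0$ for which the following is NP-hard. Given $n$ hyperplanes, arranged in pairs $\{f=1\},\{f=-1\}$ with $f$ a linear form, and a number $\ell>0$ specified by its square, distinguish between:

- **Yes:** a single zig-zag centered at the origin, of length at most $\ell$, is feasible.
- **No:** every feasible curve, closed or not, has length greater than $c\,\ell\log n$.

The same holds for the half-spaces $\{f\ge1\},\{f\le-1\}$.

In screening one expects some feature vector to pass all tests simultaneously. Using (1) in place of parallel pairs covers this case too.

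**Corollary 4.2 (Screening with Free Order).** The rooted path variant for half-spaces is NP-hard to approximate within $c\log n$, even when the half-spaces have a common point.

**Corollary 4.3 (Dependence on Dimension).** Assuming ETH, there is $c'>0$ such that no polynomial-time algorithm achieves ratio $2^{c'\sqrt{\log d}}$ for any variant in Definition 2.1.

### 4.1 Label Cover

A Label Cover instance $G$ is a bipartite multigraph $(U,V,E)$ with no isolated vertices. Each vertex $p$ has a label set $\Sigma_p$, and each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\Sigma_v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The largest fraction of edges that a labeling satisfies is $\operatorname{val}(G)$. We use two published results.

**Fact A (Moshkovitz and Raz, 2010).** There is an integer $a\ge1$ such that the following holds for every $\epsilon\in(0,1/2]$, which may depend on $N$. A 3SAT formula of size $N$ can be mapped, in deterministic time $\mathrm{poly}(N,2^{\epsilon^{-a}})$, to an instance $G$ with $\mathrm{poly}(N/\epsilon)$ edges and label sets of size at most $2^{\epsilon^{-a}}$. Satisfiable formulas give $\operatorname{val}(G)=1$, and unsatisfiable formulas give $\operatorname{val}(G)\le\epsilon$.

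**Fact B (Dinur and Steurer, 2014, Corollary 1.3).** Let $G^{\otimes t}$ be the parallel repetition of $G$, whose vertices, edges and labels are $t$-tuples. If $\operatorname{val}(G)\le\epsilon$, then $\operatorname{val}(G^{\otimes t})\le(4\epsilon)^{t/4}$.

These sources allow the maps $\pi_e$ to be partial. After repetition, we delete from each $\Sigma_u$ every label on which some incident map is undefined. This preserves value $1$ and cannot increase the value. If a label set becomes empty, the formula is unsatisfiable and we output a fixed No instance.

### 4.2 A Balancing Gadget

Let $\Sigma$ be a finite set and $I=\Sigma\times\{1,2\}$. For $\beta\in\Sigma$, the indices $(\beta,1)$ and $(\beta,2)$ form the *pair* $\beta$. A vector $\xi\in\{-1,0,1\}^I$ is *covering* if it is nonzero on at least one index of every pair.

**Theorem 4.4 (Balancing).** There is an absolute constant $L_0$ with the following property. Given an integer $L\ge L_0$ and a set $\Sigma$ with $|\Sigma|\le2^{\sqrt L}$, one can list in deterministic time $2^{O(L)}$ a family $\mathcal C(\Sigma)$ of covering vectors such that, whenever Lipschitz functions $(\theta_i)_{i\in I}$ satisfy
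$$\sum_{i\in I}\|\theta_i\|^2\le L^2\qquad\text{and}\qquad\min\{\|\theta_{\beta,1}\|^2,\|\theta_{\beta,2}\|^2\}\le\frac1L\quad\forall\beta\in\Sigma, \tag{3}$$
some $\xi\in\mathcal C(\Sigma)$ has $\operatorname{osc}\big(\sum_i\xi_i\theta_i\big)\le3/4$.

The proof is in Section 7. The family depends only on $\Sigma$ and $L$, and not on the functions. The bound $2^{O(L)}$ on its size is what makes the final gap logarithmic.

The second condition in (3) cannot be dropped. If the only nonzero functions are $\theta_{\beta,1}(t)=t$ and $\theta_{\beta,2}(t)=2t$, then every covering vector gives oscillation at least $1$. In the reduction, a satisfied edge produces a pair of this kind.

We also use a standard hash family. For a finite set $D$ and a power of two $P\ge2$, there is an explicit multiset of at most $4\max\{|D|,P\}^2$ maps $D\to[P]$ such that the values of a random member are uniform and pairwise independent. One takes the affine maps of a field of characteristic two and truncates their outputs. For $P=2$, we view the values as signs and call this family $\mathcal S(D)$.

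### 4.3 The Reduction

Fix $L\ge L_0$ and an instance $G$ whose label sets have size at most $2^{\sqrt L}$. Our space has one coordinate $x_{p,\alpha}$ for each vertex $p$ and label $\alpha\in\Sigma_p$. Let $q_p=\lceil\sqrt{\deg p}\,\rceil$, so that
$$\deg p\le q_p^2\le2\deg p.$$
For each edge $e=(u,v)$, each $s\in\mathcal S(\Sigma_u)$ and each $\xi\in\mathcal C(\Sigma_v)$, define
$$f_{e,s,\xi}(x)=\sum_{\alpha\in\Sigma_u}\xi_{\pi_e(\alpha),1}\,s(\alpha)\,\frac{x_{u,\alpha}}{q_u}\;+\;2\sum_{\beta\in\Sigma_v}\xi_{\beta,2}\,\frac{x_{v,\beta}}{q_v}. \tag{4}$$
This form is nonzero because $\xi$ is covering. The tests are the hyperplanes $f_{e,s,\xi}=\pm1$. Hence
$$n\le|E|\,2^{O(L)},\qquad d\le2|E|\,2^{\sqrt L}. \tag{5}$$

**Lemma 4.5 (Completeness).** If $\operatorname{val}(G)=1$, a zig-zag centered at the origin of length at most $8\sqrt{|E|}$ is feasible.

*Proof.* Fix a labeling that satisfies every edge. Set $z_{p,\alpha}=q_p$ if $\alpha$ is the label of $p$, and $z_{p,\alpha}=0$ otherwise. Then $\|z\|_2^2=\sum_pq_p^2\le4|E|$.

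Suppose the endpoints of $e=(u,v)$ have labels $\alpha$ and $\beta=\pi_e(\alpha)$. Then
$$f_{e,s,\xi}(z)=\xi_{\beta,1}s(\alpha)+2\xi_{\beta,2}.$$
This is an odd integer if $\xi_{\beta,1}\ne0$. Otherwise it equals $\pm2$, because $\xi$ is covering. Observation 2.3(a) now applies to every test. $\square$

**Lemma 4.6 (Soundness).** If $\operatorname{val}(G)\le L^{-6}$, then for every curve $\gamma$ of length at most $L\sqrt{|E|}/8$, some form $f$ in (4) has $\operatorname{osc}(f\circ\gamma)\le3/4$.

The idea is to label each vertex at random, in proportion to the energy that $\gamma$ spends on each label. Since few edges can be satisfied, on a typical edge no two matching labels both receive much energy. The gadget then supplies a form that hardly moves.

*Proof.* Put $\phi_{p,\alpha}=\gamma_{p,\alpha}/q_p$ and $\mathcal E_p=\sum_\alpha\|\phi_{p,\alpha}\|^2$. For a uniformly random edge $e=(u,v)$,
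$$\mathbb E[\mathcal E_u+\mathcal E_v]=\frac1{|E|}\sum_p\deg(p)\,\mathcal E_p\le\frac1{|E|}\sum_{p,\alpha}\|\gamma_{p,\alpha}\|^2\le\frac{L^2}{64}. \tag{6}$$
Given $e$, draw $s$ uniformly from $\mathcal S(\Sigma_u)$. For $\beta\in\Sigma_v$ define
$$\theta_{\beta,1}=\sum_{\alpha\in\pi_e^{-1}(\beta)}s(\alpha)\phi_{u,\alpha},\qquad\theta_{\beta,2}=2\phi_{v,\beta}.$$
Then $f_{e,s,\xi}\circ\gamma=\sum_i\xi_i\theta_i$ for every $\xi$. By Theorem 4.4, it suffices to find one choice of $(e,s)$ for which (3) holds. Pairwise independence gives
$$\mathbb E_s\|\theta_{\beta,1}\|^2=\sum_{\alpha\in\pi_e^{-1}(\beta)}\|\phi_{u,\alpha}\|^2. \tag{7}$$
We bound the probabilities of three events.

*Large total energy.* By (6) and (7), $\mathbb E\sum_i\|\theta_i\|^2=\mathbb E[\mathcal E_u+4\mathcal E_v]\le L^2/16$. So $\sum_i\|\theta_i\|^2>L^2$ with probability at most $1/16$.

*An endpoint of large energy.* Call $p$ *tame* if $\mathcal E_p\le L^2/4$, and call an edge tame if both its endpoints are. By (6), $e$ fails to be tame with probability at most $1/16$.

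*Energy on matching labels.* Let $Y=\sum_\beta\|\theta_{\beta,1}\|^2\|\theta_{\beta,2}\|^2$. Label the vertices independently, giving each tame vertex $p$ the label $\alpha$ with probability at least $4\|\phi_{p,\alpha}\|^2/L^2$. This is possible because these numbers sum to at most $1$. By (7), a tame edge is satisfied with probability at least
$$\frac{16}{L^4}\sum_{\alpha\in\Sigma_u}\|\phi_{u,\alpha}\|^2\|\phi_{v,\pi_e(\alpha)}\|^2=\frac4{L^4}\,\mathbb E_sY.$$
Therefore $\mathbb E[Y\cdot\mathbf 1(e\text{ tame})]\le L^4\operatorname{val}(G)/4\le L^{-2}/4$. The event that $e$ is tame and $Y>L^{-2}$ thus has probability at most $1/4$.

The three probabilities sum to less than $1$. So some $(e,s)$ has $\sum_i\|\theta_i\|^2\le L^2$ and $Y\le L^{-2}$. In each term of $Y$, the smaller factor is then at most $1/L$. This is (3). $\square$

*Proof of Theorem 4.1.* Take a 3SAT formula of size $N$, which we may assume exceeds any fixed constant, and let $L=\lceil\log N\rceil$. Apply Fact A with a rational $\epsilon\in[L^{-1/(4a)},2L^{-1/(4a)}]$, and then repeat $t=120a$ times.

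For large $N$ we have $4\epsilon\le L^{-1/(5a)}$. By Fact B, unsatisfiable formulas give value at most $(4\epsilon)^{30a}\le L^{-6}$, while satisfiable formulas still give value $1$. The label sets have size at most $2^{120aL^{1/4}}\le2^{\sqrt L}$, and $|E|=N^{O(1)}$.

Now construct the tests (4). This takes polynomial time, and $\log n=O(L)$ by (5). Set $\ell=8\sqrt{|E|}$. Lemma 4.5 gives the Yes case. In the No case, Lemma 4.6 and Observation 2.3(b) show that every feasible curve has length greater than
$$L\sqrt{|E|}/8=\ell L/64\ge c\,\ell\log n$$
for a suitable constant $c>0$. Both arguments apply unchanged to the half-spaces. $\square$

The two corollaries are proved in Section 7.4.

## 5 Discussion

In fixed dimension, TSP has approximation schemes both for points and for hyperplanes. Our results separate the two problems when the dimension grows. Points keep a constant ratio, as they do in every metric space, while hyperplanes have threshold $\Theta(\log n)$. The lower bound passes to flats of any fixed codimension $k\ge1$, by replacing each hyperplane $H$ with $H\times\{0\}^{k-1}$.

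For screening, the results show how much the order of the tests matters computationally. Once the order is left to the agent, the convex program of Cohen et al. (2023) gives way to a problem with no constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

Our reduction uses growing dimension, and it does not address exact computation for fixed $d$. The leading constants in Theorems 3.1 and 4.1 are far apart. As a function of $d$ alone, the best polynomial-time ratio lies between $2^{\Omega(\sqrt{\log d})}$ (under ETH) and $O(d)$, and we leave this gap open.

## 6 Proofs of Section 3

*Proof of Lemma 3.3.* Rescale each test by a rational factor so that $1\le\|w_i\|_2\le2$. By linear programming, compute $\rho=\min_c\max_i\delta_i(c)$ and a minimizer $c_0$. In the rooted variants, $c$ is fixed to $x^{(0)}$ throughout.

If $\rho=0$, output $c_0$ and $A=0$. Otherwise
$$\rho^2/4\le\mathrm{SDP}\le d\rho^2.$$
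The lower bound holds because $w_i^\top Xw_i\le4\operatorname{tr}X$. The upper bound holds because $(c_0,\rho^2\mathrm{Id})$ is feasible.

We next bound the center in the unrooted case. Take a feasible $(c,X)$ with $\operatorname{tr}X\le2\,\mathrm{SDP}$, so that each $\delta_i(c)\le\sqrt{8d}\,\rho$. Round $\delta_i(c)$ up to a multiple $\bar\delta_i$ of $\rho/d$. The polyhedron $\{c':\delta_i(c')\le\bar\delta_i\ \forall i\}$ is nonempty and has polynomial encoding length. It therefore contains a point $c'$ with $\|c'\|_\infty\le M$, where $M=2^{\mathrm{poly}}$ depends only on the input length. We may assume $M\ge\|c_0\|_\infty+1$.

Since $\bar\delta_i^2\le2\delta_i(c)^2+2(\rho/d)^2$, the pair $(c',\,2X+2(\rho/d)^2\mathrm{Id})$ is feasible. Its trace is at most $4\,\mathrm{SDP}+2\rho^2\le12\,\mathrm{SDP}$.

Add to (2) the constraint $\operatorname{tr}X\le12d\rho^2$ and, in the unrooted case, $\|c\|_\infty\le M$. The resulting convex body has a polynomial-time separation oracle and contains a ball of radius $2^{-\mathrm{poly}}$ around $(c_0,2\rho^2\mathrm{Id})$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) finds a rational feasible point whose objective is within $\rho^2/4$ of the minimum. Call it $(c,X)$; then $\operatorname{tr}X\le13\,\mathrm{SDP}$.

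By symmetric Gaussian elimination, write $X=PDP^\top$ with $P$ rational and $D$ rational, diagonal and nonnegative. Choose a rational diagonal $\tilde D$ with $\sqrt{D_{jj}}\le\tilde D_{jj}\le2\sqrt{D_{jj}}$, and let $A=P\tilde D$. Then $X\preceq AA^\top\preceq4X$. This gives $\delta_i(c)\le\|A^\top w_i\|_2$ and, by Claim 3.2, $\|A\|_F^2\le52\,\mathrm{OPT}^2$. $\square$

## 7 Proofs of Section 4

We build the vector $\xi$ of Theorem 4.4 in rounds. Each round covers a constant share of the remaining pairs, measured by a truncated energy. Both the added oscillation and the number of freely enumerated signs decrease geometrically from round to round.

### 7.1 Partial Colorings of Functions

The first lemma is a special case of the entropy bound of Birman and Solomjak (1967). We include a proof by their method of adaptive bisection.

**Lemma 7.1 (Entropy).** Let $\ell,\delta>0$. The Lipschitz functions with $\|\phi\|\le\ell$ can be partitioned into at most $2^{1+90\ell/\delta}$ classes so that $\operatorname{osc}(\phi-\psi)\le\delta$ whenever $\phi$ and $\psi$ share a class.

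*Proof.* Adding constants changes nothing, so assume $\phi(0)=0$. Put $\eta=\delta/6$ and $\lambda=\ell/\eta$. Starting from $[0,1]$, bisect an interval $Q$ whenever $|Q|\int_Q\phi'^2>\eta^2$.

At depth $j$, at most $\min\{2^j,\lambda^22^{-j}\}$ intervals are bisected. The depths with $2^j\le\lambda$ contribute at most $2\lambda$ in total, and so do the depths with $2^j>\lambda$. Hence the bisection tree has at most $4\lambda$ internal nodes. Listing its nodes in preorder, with one bit marking leaves, is a prefix-free encoding of length at most $8\lambda+1$. So at most $2^{8\lambda+1}$ trees occur.

On each leaf interval, $\phi$ varies by at most $\eta$, by Cauchy–Schwarz. Record $\lfloor\phi(t)/\eta\rfloor$ at the left endpoint $t$ of every leaf. The first value is $0$, and consecutive values differ by at most $1$. So each tree admits at most $3^{4\lambda}$ records.

Classify functions by tree and record. The number of classes is at most $2^{8\lambda+1}3^{4\lambda}\le2^{1+15\lambda}=2^{1+90\ell/\delta}$. Two functions in one class differ by at most $3\eta$ everywhere, so their difference has oscillation at most $6\eta=\delta$. $\square$

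**Lemma 7.2 (Partial Coloring).** Let $k\ge2000$ and $\tau>0$ be real. Suppose finitely many Lipschitz functions $\Theta_b$ and weights $W_b\ge0$ satisfy
$$\sum_b\|\Theta_b\|^2\le4k\tau,\qquad\sum_bW_b\le k,\qquad\sum_bW_b^2\le12k.$$
Then there are $\sigma_b\in\{-1,0,1\}$ with
$$\operatorname{osc}\Big(\sum_b\sigma_b\Theta_b\Big)\le10^6\sqrt{\tau/k}\qquad\text{and}\qquad\sum_{b:\,\sigma_b=0}W_b\le0.6k.$$

*Proof.* Let $y,y'$ be independent uniform sign vectors. Put $\sigma=(y-y')/2$ and $F_y=\frac12\sum_by_b\Theta_b$, so that $\sum_b\sigma_b\Theta_b=F_y-F_{y'}$.

Since $\mathbb E\|F_y\|^2\le k\tau$, we have $\|F_y\|\le2\sqrt{k\tau}$ with probability at least $3/4$. Apply Lemma 7.1 with $\ell=2\sqrt{k\tau}$ and $\delta=10^6\sqrt{\tau/k}$. There are at most $2^{1+180k/10^6}\le2e^{k/1200}$ classes. By Cauchy–Schwarz, $F_y$ and $F_{y'}$ lie in a common class with probability at least
$$\frac{(3/4)^2}{2e^{k/1200}}>\frac14e^{-k/1200}.$$
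On this event the first conclusion holds.

The events $\sigma_b=0$ are independent, and each has probability $1/2$. By Hoeffding's inequality, the second conclusion fails with probability at most
$$\exp\Big(-\frac{2(k/10)^2}{12k}\Big)=e^{-k/600}.$$
For $k\ge2000$ this is less than $\frac14e^{-k/1200}$, so some outcome satisfies both conclusions. $\square$

### 7.2 One Round

Let $m$ be a power of two. Let $\mathcal H_m$ be the pairwise independent family of maps $(h,s):I\to[m]\times\{\pm1\}$ from Section 4.2. We call $h(i)$ the *bucket* of $i$. Define
$$\mathcal D_m=\Big\{\big(s(i)\,\sigma_{h(i)}\big)_{i\in I}\ :\ (h,s)\in\mathcal H_m,\ \sigma\in\{-1,0,1\}^m\Big\}.$$
Fix functions $\theta_i$ satisfying (3). For $S\subseteq\Sigma$ and $\tau>0$, write $I(S)=S\times\{1,2\}$ and define the *truncated energy*
$$\Phi_\tau(S)=\sum_{i\in I(S)}\min\{1,\|\theta_i\|^2/\tau\}.$$

**Lemma 7.3 (Progress).** Let $k\ge2000$, $\tau\ge1/L$, and let $m\ge80k$ be a power of two. If $\Phi_\tau(S)\le k$, there is $\xi\in\mathcal D_m$ with
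$$\operatorname{osc}\Big(\sum_{i\in I(S)}\xi_i\theta_i\Big)\le10^6\sqrt{\tau/k}\qquad\text{and}\qquad\Phi_\tau(S')\le0.65k,$$
where $S'=\{\beta\in S:\xi_{\beta,1}=\xi_{\beta,2}=0\}$.

*Proof.* Call $i\in I(S)$ *heavy* if $\|\theta_i\|^2>\tau$, and *light* otherwise. There are at most $k$ heavy indices, and the light ones have total energy at most $k\tau$.

By (3), each pair $\beta\in S$ has a light index; fix one and call it $i_\beta$. Give the pair the weight $\mu_\beta=\Phi_\tau(\{\beta\})$. Then $\mu_\beta\le2$ and $\sum_{\beta\in S}\mu_\beta\le k$.

Draw $(h,s)$ from $\mathcal H_m$. Call a bucket *blocked* if it contains a heavy index. For $b\in[m]$, set
$$W_b=\sum_{\beta\in S:\ h(i_\beta)=b}\mu_\beta,\qquad\Theta_b=\sum_{i\text{ light}:\ h(i)=b}s(i)\theta_i.$$
Pairwise independence gives three bounds:
$$\mathbb E\sum_{b\text{ blocked}}W_b\le\frac{k^2}m\le\frac k{80},\qquad\mathbb E\sum_bW_b^2\le\sum_\beta\mu_\beta^2+\frac{k^2}m\le3k,\qquad\mathbb E\sum_b\|\Theta_b\|^2\le k\tau.$$
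The first holds because each $i_\beta$ shares a bucket with some heavy index with probability at most $k/m$. The third holds because $\mathbb E[s(i)s(i')\mathbf 1(h(i)=h(i'))]=0$ for $i\ne i'$.

By Markov's inequality and a union bound, some $(h,s)$ keeps each of the three sums within four times its stated bound. Fix such a choice. Apply Lemma 7.2 to the unblocked buckets, set $\sigma_b=0$ on the blocked ones, and let $\xi_i=s(i)\sigma_{h(i)}$.

Heavy indices get coefficient $0$, so
$$\sum_{i\in I(S)}\xi_i\theta_i=\sum_{b\text{ unblocked}}\sigma_b\Theta_b.$$
This gives the oscillation bound. If $\beta\in S'$, then $\sigma_{h(i_\beta)}=0$. Hence
$$\Phi_\tau(S')\le\sum_{b:\,\sigma_b=0}W_b\le k/20+0.6k=0.65k.\qquad\square$$

### 7.3 Proof of Theorem 4.4

**Parameters.** Set $r=0.9$, $K=2\cdot10^7$ and $L_0=(12K)^2$. Define
$$k_j=KL\,r^j,\qquad\tau_j=\frac LK\,r^{3j}.$$
Let $J=O(\log L)$ be the least integer with $r^J\le1/(2\sqrt L)$, so that $r^J>0.45/\sqrt L$. For all $j\le J$,
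$$k_j\ge2000,\qquad\tau_j>\frac{0.09}{K\sqrt L}\ge\frac1L.$$
Moreover $k_J\le K\sqrt L/2$ and $k_J\tau_J=L^2r^{4J}\le1/16$. Let $m_j$ be the power of two in $[80k_j,160k_j)$.

**The family.** Let $\mathcal D_*$ consist of all vectors obtained from a member of $\mathcal S(I)$ by replacing at most $k_J$ entries with $0$. Consider any sequence
$$(\xi^0,\dots,\xi^J)\in\mathcal D_{m_0}\times\dots\times\mathcal D_{m_{J-1}}\times\mathcal D_*.$$
Discard the sequence if all of its vectors vanish on some common pair. Otherwise form a covering vector $\xi$ as follows: on each pair, copy both entries from the first $\xi^j$ that does not vanish on that pair. Let $\mathcal C(\Sigma)$ be the set of resulting vectors.

For such a sequence, let $S_j$ be the set of pairs on which $\xi^0,\dots,\xi^{j-1}$ all vanish, with $S_0=\Sigma$. Then
$$\sum_{i\in I}\xi_i\theta_i=\sum_{j=0}^J\ \sum_{i\in I(S_j)}\xi^j_i\theta_i. \tag{8}$$

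**Size.** Recall that $|I|\le2^{1+\sqrt L}$. A sequence is specified by three kinds of choices.

- The bucket colorings have $3^{\sum_jm_j}=2^{O(L)}$ possibilities, since $\sum_jm_j\le1600KL$.
- Each of the $J+1$ hash functions has $2^{O(\sqrt L)}$ possibilities, giving $2^{O(\sqrt L\log L)}$ in total.
- The zero set of $\xi^J$ has at most $(|I|+1)^{k_J}=2^{O(L)}$ possibilities.

So the family can be listed in time $2^{O(L)}$.

**The first $J$ rounds.** Let the $\theta_i$ satisfy (3). We choose $\xi^0,\dots,\xi^{J-1}$ in turn, maintaining the invariant $\Phi_{\tau_j}(S_j)\le k_j$. Initially, $\Phi_{\tau_0}(\Sigma)\le L^2/\tau_0=k_0$.

For $j<J$, take $\xi^j\in\mathcal D_{m_j}$ from Lemma 7.3, applied to $S_j$, $k_j$ and $\tau_j$. Since $0.65<r^4$,
$$\Phi_{\tau_{j+1}}(S_{j+1})\le r^{-3}\,\Phi_{\tau_j}(S_{j+1})\le r^{-3}\cdot r^4k_j=k_{j+1}.$$
The $j$-th term of (8) has oscillation at most $10^6\sqrt{\tau_j/k_j}=10^6r^j/K$. These bounds sum to at most $10^7/K=1/2$.

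**The last round.** Let $Z=\{i\in I(S_J):\|\theta_i\|^2>\tau_J\}$. By the invariant, $|Z|\le k_J$, and the indices in $I(S_J)\setminus Z$ have total energy at most $k_J\tau_J\le1/16$. By pairwise independence, some $s\in\mathcal S(I)$ satisfies
$$\Big\|\sum_{i\in I(S_J)\setminus Z}s(i)\theta_i\Big\|^2\le\frac1{16}.$$
Let $\xi^J\in\mathcal D_*$ be $s$ with its entries on $Z$ set to zero. The last term of (8) then has oscillation at most $1/4$.

By (3) and $\tau_J\ge1/L$, the set $Z$ contains at most one index of each pair. So $\xi^J$ is covering, and the sequence is not discarded. By (8), the resulting $\xi\in\mathcal C(\Sigma)$ satisfies
$$\operatorname{osc}\Big(\sum_i\xi_i\theta_i\Big)\le\frac12+\frac14=\frac34.\qquad\square$$

### 7.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* In the proof of Theorem 4.1, add a coordinate $x_0$, set $\Gamma=L|E|$, and root the curve at the origin. For each form $f$ in (4), use the two tests $x_0/\Gamma\pm f(x)\ge1$, as in (1). The point $(x_0,x)=(\Gamma,0)$ passes all of them.

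The zig-zag of Lemma 4.5, with $x_0=0$, remains feasible. Conversely, a rooted curve of length at most $L\sqrt{|E|}/8$ has $x_0/\Gamma\le1/8$ throughout. If it is feasible, every $f$ has oscillation at least $7/4$ along it. Dropping the coordinate $x_0$ does not increase length, so in the No case this contradicts Lemma 4.6. $\square$

*Proof of Corollary 4.3.* For a formula of large size $N$, take $L=\lceil\sqrt N\rceil$. Apply Fact A with $\epsilon=1/64$, and repeat $t=\lceil6\log L\rceil$ times. By Fact B, unsatisfiable formulas give value at most $2^{-t}\le L^{-6}$. The label sets have size $L^{O(1)}\le2^{\sqrt L}$, and $|E|=2^{O(\log^2N)}$.

By (5), the reduction has $d\le2^{O(\log^2N)}$, and it takes time $2^{O(\sqrt N)}$. Lemmas 4.5 and 4.6 give a gap of $L/64$, which exceeds $2\cdot2^{c'\sqrt{\log d}}$ when $c'$ is a small enough constant. A polynomial-time algorithm with ratio $2^{c'\sqrt{\log d}}$ would therefore decide 3SAT in time $2^{O(\sqrt N)}$. This contradicts ETH, which by the sparsification lemma rules out time subexponential in the number of clauses (Impagliazzo, Paturi and Zane, 2001). $\square$
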